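# The Randomness Complexity of Stochastic Gradient Descent in Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many random bits Stochastic Gradient Descent (SGD) needs in order to minimize an average of $n$ non-smooth convex losses in arbitrary dimension. Suppose SGD runs for $T$ steps with a constant learning rate, picks its examples using $R$ random bits, and returns the average of its last $L$ iterates. For $T\le n\le \mathrm{poly}(T)$ and $R$ above a threshold of size $T^{o(1)}$, we show that the best possible worst-case error is $\sqrt{(1+\sqrt L/R)/T}$, up to a factor $T^{o(1)}$. Hence the averaged iterate attains the rate $\tilde O(1/\sqrt T)$ with $T^{1/2+o(1)}$ bits, and the exponent $1/2$ is optimal. The last iterate attains this rate with only $\log n\cdot 2^{O((\log\log T)^2)}$ bits. The earlier dimension-free guarantees of this strength that we know of use about $T$ bits.

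## 1 Introduction

SGD minimizes an average of $n$ convex Lipschitz losses to error $O(1/\sqrt T)$ in $T$ steps, regardless of $n$ and of the dimension. Randomness is essential to this guarantee. The cyclic order only gives $O(\sqrt{n/T})$ [15], and Woodworth and Srebro [19] showed that every deterministic first-order method needs $\Omega(n/\varepsilon)$ accesses to reach error $\varepsilon$. The textbook analysis of SGD spends $T\log n$ random bits, whereas an implementation expands a short seed. We ask how much randomness the guarantee really requires.

Existing upper bounds offer two ways to save bits. One is to draw the indices by a walk on an expander. By the analysis of Duchi, Agarwal, Johansson and Jordan [4], this retains the rate up to logarithms, but it still spends a constant number of bits per step. The other is to round the iterates and apply a generator for bounded-space computation [16, 8]. The seed then grows linearly with the dimension. There is also a general theory of example selection for smooth losses [14], which does not cover the non-smooth case.

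Existing lower bounds for SGD treat particular orders, such as shuffling once or in every epoch [10]. They do not rule out a better order with a very short seed. As far as we know, it has remained open whether the dimension-free rate requires about $T$ bits, about $\log n$ bits, or something in between. Cohen et al. [3] recently studied the need for randomness in a different setting, adaptive data analysis.

We settle this question up to a factor $T^{o(1)}$. Informally, when SGD averages its last $L$ iterates (see Theorems 1 and 2),

$$\text{optimal error of SGD with } R \text{ random bits}\;\approx\;\frac1{\sqrt T}\cdot\sqrt{1+\frac{\sqrt L}{R}}.$$

The first factor is the usual rate, and the second is the price of limited randomness. For the fully averaged iterate, the error moves from $T^{-1/4}$ with a short seed to $T^{-1/2}$ at $R\approx\sqrt T$. For the last iterate a short seed already suffices.

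Our starting point is an idea of Livni [13], introduced to show that full-batch gradient descent overfits and later developed for multi-pass SGD [18]. One extra coordinate can record the examples seen so far, so a fixed convex loss can choose its subgradients as a function of the whole history. We use this to build losses that *predict the sampler*. The matching upper bound comes from a new generator, under which a convex loss cannot move the iterate far on the strength of such predictions.

## 2 Background

Let $\mathcal W$ be the unit ball of $\mathbb R^d$ and let $\Pi$ be the projection onto it. An *instance* is a list of convex $1$-Lipschitz functions $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$. We write

$$F=\frac1n\sum_{i=1}^n f_i,\qquad \mathrm{err}(w)=F(w)-\min_{\mathcal W}F.$$

**First order optimization.** A first order oracle is a choice of subgradients $\mathcal O_i(w)\in\partial f_i(w)$. Every such choice is monotone:
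$$\langle\mathcal O_i(w)-\mathcal O_i(v),w-v\rangle\ge0.$$

### Samplers

A *sampler* with $R\ge1$ bits is a map $\pi:\{0,1\}^R\to[n]^T$. It is applied to a uniform seed to produce the indices $i_1,\dots,i_T$. It may depend on $n,T,L$, but not on the instance. A *history* is a prefix of a sequence in the image of $\pi$. We denote the set of histories by $\mathcal H$, and we write $h_t=(i_1,\dots,i_t)$.

### Stochastic Gradient Descent

Given a learning rate $\eta>0$ and a suffix length $L\in[T]$, SGD starts at $w_0=0$ and computes

$$w_t=\Pi\big[w_{t-1}-\eta\,\mathcal O_{i_t}(w_{t-1})\big],\qquad \bar w=\frac1L\sum_{t=T-L+1}^T w_t .$$

The averaged iterate is the case $L=T$, and the last iterate is the case $L=1$. Throughout, $T\ge4$ and all hidden constants are absolute.

## 3 Main Results

**Theorem 1.** *Let $n\ge T$, $L\in[T]$ and $\eta>0$. For every sampler with $R$ bits there is an instance in dimension $O(T^{3/2})$ such that, for every first order oracle and every seed,*

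$$\mathrm{err}(\bar w)=\Omega\left(\sqrt{\frac{1+\sqrt L/R}{T}}\right).$$

**Theorem 2.** *There is $\kappa=\kappa(n,T)\le\log(2n)\cdot2^{O((\log\log T)^2)}$ with the following property. For every $L\in[T]$ and $R\ge\kappa$ there is an explicit sampler with $R$ bits such that, for every dimension, instance, first order oracle and $\eta>0$,*

$$\mathbb E\,\mathrm{err}(\bar w)=O\left(\frac1{\eta T}+\eta\log^3T+\frac{\eta\,\kappa\sqrt L}{R}\right).$$

*The best choice of $\eta$ gives $O\Big(\sqrt{(\log^3T+\kappa\sqrt L/R)/T}\Big)$.*

When $n\le\mathrm{poly}(T)$ we have $\kappa=T^{o(1)}$, so the two theorems match. We record the two extreme choices of $L$.

**Corollary 3.** *Let $T\le n\le\mathrm{poly}(T)$ and $L=T$. The rate $\tilde O(1/\sqrt T)$ requires $\tilde\Omega(\sqrt T)$ random bits and is attained with $T^{1/2+o(1)}$ bits. For $\kappa\le R\le\sqrt T$, the optimal error is $R^{-1/2}T^{-1/4+o(1)}$.*

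**Corollary 4.** *For every $n$, with $\kappa$ random bits and a suitable $\eta$, the last iterate satisfies $\mathbb E\,\mathrm{err}(w_T)=O(\log^{3/2}T/\sqrt T)$.*

Corollary 4 relies on the design of the sampler. A generator that exposes its seed early fails, however long the seed is.

**Theorem 5.** *Let $n\ge T$, and suppose that the first $\lceil T/2\rceil$ indices of a sampler determine the rest. For every $L$ and $\eta$ there is an instance on which $\mathrm{err}(\bar w)=\Omega(T^{-1/4})$, for every first order oracle and every seed.*

### 3.1 Discussion

**The shortest seed.** Some dependence on $n$ is unavoidable. If $T2^R\le n/2$, then half of the losses are never sampled. Making these equal to $w(1)$ and the others zero gives error at least $1/2$. So about $\log(n/T)$ bits are always needed. We do not know whether the quasi-polylogarithmic factor in $\kappa$ is needed.

**Open Question 6.** *Can the last iterate attain $\tilde O(1/\sqrt T)$ with $\mathrm{polylog}(nT)$ random bits?*

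**The scope of the lower bound.** Theorem 1 concerns the whole class of convex Lipschitz losses. Its instances depend on the sampler and can have exponentially many pieces, so it does not rule out cryptographic generators for efficiently computable losses. It also assumes a constant learning rate and an order that ignores the observed gradients.

**Open Question 7.** *Does the averaged iterate still need $\tilde\Omega(\sqrt T)$ bits when each index may depend on the previous gradients?*

## 4 Technical Overview

For this overview take $L=T$.

### Predicting the sampler

An observer who always guesses the most likely next index errs at most $R$ times. This is the halving argument [12]. At most times, then, the observer knows the next $B\approx T/R$ indices.

Suppose for now that the subgradient may depend on the history. At each step we use a Nemirovski-type function, as in [1, 13], to move by about $\eta$ in a fresh direction that names the current history. Every loss penalizes this direction, except for the $B$ losses that are expected next. The penalty combines the norm construction of Shalev-Shwartz et al. [17] with the packing of Feldman [5].

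Each displacement therefore survives for $B$ steps and contributes $\eta B/T$ to the average. There are $T$ orthogonal contributions, so the averaged iterate suffers a loss of $\eta B/\sqrt T\approx\eta\sqrt T/R$. Balancing this against the optimization error $1/(\eta T)$ gives Theorem 1.

### Limiting the value of a prediction

For the upper bound we need a short seed for a block of $B$ steps under which the iterate has standard deviation $\tilde O(\eta\sqrt B)$, as it would with independent indices. By monotonicity, the variance can grow faster only if the conditional mean of the iterate depends on the upcoming index.

We bound the total of these dependences along a binary tree. As in the generator of Impagliazzo, Nisan and Wigderson [8], the seeds of two sibling intervals are neighbors in an expander. That generator has a width-free analysis for permutation branching programs [7], whose steps are linear isometries.

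Our steps are non-linear, and we also need the right interval to remain pseudorandom, in a weaker sense, after conditioning on the left one. We arrange this by stacking layers, in the manner of the $(u,u+v)$ recursion for Reed–Muller codes. Each layer takes a square root of the excess variance factor, so $\log\log T$ layers suffice.

We now state the three ingredients formally.

### 4.1 Sample-dependent oracle

Following [13], a *sample-dependent oracle* assigns a vector $G(hi)$ to every nonempty history $hi\in\mathcal H$, where $i$ is its last index, so that

$$w_\emptyset=0,\qquad G(hi)\in\partial f_i(w_h),\qquad w_{hi}=w_h-\eta G(hi). \tag{1}$$

A *forecast* for a sampler consists of a nonempty set $A\subseteq[T]$, an integer $B\ge0$, and a set $U(h)\subseteq[n]$ of size at most $n/2$ for every history whose length is in $A$. For a given seed, a time $s\in A$ is *covered* if $i_t\in U(h_s)$ for all $s<t\le\min\{s+B,T\}$. We require that at least half of $A$ is covered for every seed. The *strength* of the forecast is

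$$\mu=Q\sqrt{|A|},\qquad\text{where}\quad Q=\min_{s\in A}\frac{|\{s,\dots,s+B\}\cap\{T-L+1,\dots,T\}|}{L}.$$

**Lemma 8.** *Suppose a sampler with $R$ bits has a forecast of strength $\mu\ge80$. For every $\eta>0$ there are convex $\frac12$-Lipschitz losses in dimension $|A|(16R+1)$ and a sample-dependent oracle such that $\|w_h\|\le\frac12$ for all $h\in\mathcal H$ and, for every seed,*

$$F(\bar w)-F(0)\ge\frac{\mu}{1280}\min\Big\{\eta,\frac1{\eta T}\Big\}.$$

### 4.2 Reduction to a standard oracle

The next lemma is the reduction of [13], in a form that approximates the losses on the whole ball. We include a proof, which follows the encoding and interpolation argument given there.

**Lemma 9.** *Let $f_1,\dots,f_n$ be convex and $\frac12$-Lipschitz on $\mathbb R^d$, with a sample-dependent oracle such that $\|w_h\|\le\frac12$ for all $h\in\mathcal H$. For every $\varepsilon>0$ there is an instance $\bar f_1,\dots,\bar f_n$ on $\mathbb R^{d+1}$ such that:*

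1. *$|\bar f_i(w,x)-f_i(w)|\le\varepsilon$ on the unit ball.*
2. *With any first order oracle, the iterate of SGD after history $h$ has the form $(w_h,x_h)$.*

### 4.3 A generator for one block

The *proximal path* from $u_0\in\mathcal W$ is the deterministic sequence

$$u_t=\arg\min_{v\in\mathcal W}\Big\{F(v)+\frac{\|v-u_{t-1}\|^2}{2\eta}\Big\}.$$

**Lemma 10.** *Let $n=2^\nu$ with $\nu\ge2$ even, let $H=\lceil\log_2T\rceil$ and let $\Lambda=160H^2$. There is $S\le\nu\cdot2^{O((\log\log T)^2)}$ such that, for every power of two $B\le T$, some explicit sampler for $B$ steps uses at most $S$ bits and has the following property.*

*Start SGD and the proximal path at any fixed point $w_0=u_0\in\mathcal W$, and let $m_t=\mathbb Ew_t$. Then for all $t\le B$ and $v\in\mathcal W$,*

$$\mathbb E\|w_t-m_t\|^2\le\mathbb E\|w_t-u_t\|^2\le\Lambda\eta^2B, \tag{2}$$

$$2\eta\sum_{t=0}^{B-1}\big(F(m_t)-F(v)\big)\le\|w_0-v\|^2-\mathbb E\|w_B-v\|^2+\Lambda\eta^2B. \tag{3}$$

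## 5 Proof of Theorems 1 and 5

Let $a=\min\{\eta,1/(\eta T)\}$ and $b=\max\{\eta,1/(\eta T)\}$, so that $ab=1/T$. Claim 3 in the appendix gives a one-dimensional instance with error at least $\frac14\min\{b,1\}\ge\frac1{4\sqrt T}$.

Suppose there is a forecast of strength $\mu\ge80$. Lemmas 8 and 9, with $\varepsilon$ small enough, give an instance with error $\Omega(\mu a)$. One of these two instances has error

$$\Omega\big(\sqrt{\mu/T}\big). \tag{4}$$

Indeed, if $b\le1$ this is the geometric mean of the two bounds. If $b>1$, the first error is at least $1/4$, while $\mu\le\sqrt T$. It remains to construct forecasts.

**Theorem 1.** If $\sqrt L<500R$, the one-dimensional instance suffices. Otherwise set

$$A=\{T-L+1,\dots,T-L+\lceil L/2\rceil\},\qquad B=\lfloor L/(4R)\rfloor .$$

Note that $s+B\le T$ for all $s\in A$.

After a history $h$, predict the next index that is produced by the largest number of seeds consistent with $h$, breaking ties in a fixed way. Extend $h$ by $B$ successive predictions and let $U(h)$ be the set of predicted indices. Then $|U(h)|\le B\le n/2$.

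Each wrong prediction leaves at most half of the consistent seeds, so a run has at most $R$ wrong predictions. A time $s$ is covered unless one of them occurs among steps $s+1,\dots,s+B$. Hence at most $RB\le|A|/2$ times are uncovered.

Finally $Q=(B+1)/L\ge1/(4R)$, so $\mu\ge\sqrt L/(6R)\ge80$. Equation (4) gives the theorem, in dimension $O(LR)=O(T^{3/2})$. ∎

**Theorem 5.** We may assume $T$ is large, since otherwise the one-dimensional instance suffices. Take $A=\{\lceil T/2\rceil,\dots,\lfloor3T/4\rfloor\}$ and $B=T$. Let $U(h)$ be the set of all remaining indices, which has size at most $T/2\le n/2$. Every time in $A$ is covered and $Q\ge1/4$. So $\mu=\Omega(\sqrt T)$, and (4) applies. ∎

### 5.1 Proof of Lemma 8

By Hoeffding's inequality, a Hamming ball of radius $2R$ occupies at most an $e^{-R}$ fraction of $\{0,1\}^{8R}$. A greedy choice therefore gives $2^R$ words at pairwise distance at least $2R$. Replace each bit $z$ by the pair $(z,1-z)$ and normalize. This yields $2^R$ nonnegative unit vectors in $\mathbb R^{16R}$ with pairwise inner products in $[0,\frac34]$.

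There are at most $2^R$ histories of each length. Assign them distinct vectors $v_h$ from this family, and put

$$c_h=\tfrac12(1,v_h),\qquad\varphi_h=\big(-\tfrac35,\tfrac45v_h\big).$$

For distinct histories $h,h'$ of the same length,

$$\|\varphi_h\|=1,\quad\langle\varphi_h,c_h\rangle=\tfrac1{10},\quad\langle\varphi_{h'},c_h\rangle\le0,\quad\langle\varphi_{h'},\varphi_h\rangle\ge0. \tag{5}$$

Write $w=(w^{(s)})_{s\in A}$, with each group $w^{(s)}\in\mathbb R^{16R+1}$. Let $\delta=\frac14\min\{\eta,|A|^{-1/2}\}$, and let $N(w)$ be the distance from $w$ to the nonnegative orthant. Define

$$y_{i,s}(w)=\max\Big(\{0\}\cup\big\{\langle\varphi_h,w^{(s)}\rangle:\ h\in\mathcal H,\ |h|=s,\ i\notin U(h)\big\}\Big),$$

$$g_i(w)=\max\{0,\|y_i(w)\|-\delta\},\qquad f_i=\frac\delta\eta\,(N+g_i),$$

where $y_i=(y_{i,s})_{s\in A}$. Each $y_{i,s}$ is nonnegative, convex and $1$-Lipschitz in $w^{(s)}$. So $g_i$ is convex and $1$-Lipschitz, as is $N$. Thus $f_i$ is convex and $\frac12$-Lipschitz, and $f_i(0)=0$.

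**The trajectory.** We define the oracle inductively so that after $t$ steps

$$w_t^{(s)}=0\ \text{ for } s>t,\qquad w_t^{(s)}=\delta(c_{h_s}-\beta_{s,t}\varphi_{h_s})\ \text{ for } s\le t, \tag{6}$$

with $0\le\beta_{s,t}\le\frac1{10}$. Every such point is nonnegative and has norm at most $\delta\sqrt{|A|}\le\frac12$.

Assume (6) at time $t-1$, and let $y=y_{i_t}(w_{t-1})$. By (5), $y_s=\delta(\frac1{10}-\beta_{s,t-1})$ if $s<t$ and $i_t\notin U(h_s)$. Otherwise $y_s=0$. We choose subgradients as follows.

- For $N$, take $0$ if $t\notin A$. If $t\in A$, take the vector that equals $-c_{h_t}$ on group $t$ and vanishes elsewhere. It is a subgradient because $N(w)\ge-\langle c_{h_t},w^{(t)}\rangle$ for all $w$, with equality at $w_{t-1}$.
- For $g_{i_t}$, take $0$ if $\|y\|\le\delta$. Otherwise take the vector that equals $(y_s/\|y\|)\varphi_{h_s}$ on every group $s$ with $y_s>0$ and vanishes elsewhere.

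The first choice creates group $t$ with $\beta_{t,t}=0$. The second raises $\beta_{s,t-1}$ by at most $y_s/\delta\le\frac1{10}-\beta_{s,t-1}$. So (6) is preserved. Moreover, group $s<t$ is unchanged whenever $i_t\in U(h_s)$.

**The loss.** By (5) and (6), $\langle\varphi_{h_s},w_t^{(s)}\rangle\ge0$ at all times. If $s$ is covered, this quantity equals $\delta/10$ for $s\le t\le\min\{s+B,T\}$. Hence $y_{i,s}(\bar w)\ge Q\delta/10$ for every covered $s$ and every $i\notin U(h_s)$.

At least a quarter of all pairs $(i,s)\in[n]\times A$ are of this kind. Using $\|y\|\ge|A|^{-1/2}\sum_sy_s$, we get

$$F(\bar w)\ge\frac\delta\eta\Big(\frac{Q\delta\sqrt{|A|}}{40}-\delta\Big)\ge\frac{\delta^2}{\eta}\cdot\frac\mu{80}\ge\frac{\mu}{1280}\min\Big\{\eta,\frac1{\eta T}\Big\}.\qquad∎$$

### 5.2 Proof of Lemma 9

Choose $0<\gamma\le\min\{\varepsilon/3,\,1/4,\,1/(2\eta T)\}$ such that $\eta\gamma$ is transcendental. Let $\psi(x)=x^2/2$ for $|x|\le1$ and $\psi(x)=|x|-1/2$ otherwise. Set $r_i(x)=\gamma(\psi(x)-ix/n)$, and define

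$$x_\emptyset=0,\qquad x_{hi}=x_h-\eta r_i'(x_h).$$

By induction, for $h=(i_1,\dots,i_t)$,

$$x_h=\frac{\eta\gamma}n\sum_{s=1}^ti_s(1-\eta\gamma)^{t-s}\in[0,\tfrac12].$$

Different histories give different integer polynomials in $1-\eta\gamma$, since every $i_s\ge1$. So the numbers $x_h$ are distinct.

For $hi\in\mathcal H$, let $E_{hi}$ be the affine function that agrees with $f_i(w)+r_i(x)$ at $(w_h,x_h)$ and has slope $(G(hi),r_i'(x_h))$. For $|x|\le1$,

$$E_{hi}(w,x)\le f_i(w)+r_i(x)-\tfrac\gamma2(x-x_h)^2. \tag{7}$$

Define

$$\bar f_i(w,x)=\max\Big\{f_i(w)+r_i(x)-\gamma,\ \max_{h:\,hi\in\mathcal H}E_{hi}(w,x)\Big\}.$$

This function is convex, and it is $1$-Lipschitz because $|r_i'|\le2\gamma\le\frac12$. On the unit ball it lies between $f_i+r_i-\gamma$ and $f_i+r_i$, and $|r_i|\le2\gamma$ there. This proves the first item.

By (7), $E_{hi}$ is strictly larger than every other term at $(w_h,x_h)$. So $\bar f_i$ is differentiable at that point, and every oracle returns the slope of $E_{hi}$. The step leads to $(w_{hi},x_{hi})$, which lies in the unit ball, so no projection occurs. The second item follows by induction. ∎

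## 6 Proof of Theorem 2

We may assume that $n$ is a power of four. Otherwise take a power of four $n'\in[nT,4nT)$ and form a list of $n'$ losses in which each $f_i$ appears $\lfloor n'/n\rfloor$ or $\lceil n'/n\rceil$ times. This changes $F$ by a $(1/T)$-Lipschitz function. It therefore changes the error by at most $2/T\le\eta+1/(\eta T)$.

Set $\kappa=5HS$ and $K=\lfloor R/(5S)\rfloor\ge H$. We split the run into at most $2K+3H\le5K$ blocks, and use Lemma 10 with an independent seed in each. This takes at most $R$ bits.

Strong convexity of the proximal objective gives, for all $v\in\mathcal W$,

$$\|u_t-v\|^2\le\|u_{t-1}-v\|^2-2\eta\big(F(u_t)-F(v)\big). \tag{8}$$

Taking $v=u_{t-1}$ shows that $F(u_t)$ is nonincreasing. Summing (8) then yields

$$F(u_B)\le F(v)+\frac{\|u_0-v\|^2}{2\eta B}. \tag{9}$$

**Before the suffix.** Here we use geometrically shrinking blocks, a device familiar from last-iterate and localization arguments [9, 6]. Let $T_0=T-L$, and skip this part if $T_0=0$.

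Choose $g$ with $2^g-1\le T_0<2^{g+1}-1$. Then $T_0$ is a sum in which each of $2^{g-1},\dots,2,1$ appears once or twice. In decreasing order, these terms give at most $2H$ block lengths $B_1,B_2,\dots$. They satisfy $B_1\ge T_0/4$ and $B_{j+1}\ge B_j/2$, and the last one equals $1$.

Let $w^j$ be the iterate at the end of block $j$. Let $u^j$ be the end of the proximal path of length $B_j$ from that block's starting point. By (9), $\mathrm{err}(u^1)\le2/(\eta T_0)$. By (9) and (2),

$$\mathbb EF(u^{j+1})\le\mathbb EF(u^j)+\frac{\mathbb E\|w^j-u^j\|^2}{2\eta B_{j+1}}\le\mathbb EF(u^j)+\Lambda\eta .$$

In the last block, (2) gives $\mathbb E\|w^j-u^j\|\le\Lambda\eta$. Therefore

$$\mathbb E\,\mathrm{err}(w_{T_0})\le\frac2{\eta T_0}+2H\Lambda\eta. \tag{10}$$

**The suffix.** Let $B$ be the largest power of two not exceeding $\lceil L/K\rceil$. Split the last $L$ steps into at most $2K$ blocks of length $B$ and at most $H$ shorter blocks whose lengths are powers of two.

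For $T_0\le t<T$, let $m_t$ be the expectation of $w_t$ given the seeds of all blocks preceding the one that contains step $t+1$. Let $\bar m$ be the average of these $L$ points. Sum (3) over the blocks and use convexity. For any $v\in\mathcal W$ determined before the suffix,

$$\mathbb E\,\mathrm{err}(\bar m)\le\mathbb E\,\mathrm{err}(v)+\frac{\mathbb E\|w_{T_0}-v\|^2}{2\eta L}+\frac{\Lambda\eta}2 .$$

If $L\ge T/2$, take $v$ to be a minimizer. Otherwise take $v=w_{T_0}$ and use (10). In both cases

$$\mathbb E\,\mathrm{err}(\bar m)\le\frac4{\eta T}+3H\Lambda\eta.$$

The sums of $w_t-m_t$ over successive blocks are martingale differences. By (2), the sum over a block of length $B'$ has second moment at most $\Lambda\eta^2B'^3$. The total sum thus has second moment at most $\Lambda\eta^2B^2L$. Also, $\bar w$ is within $\eta$ of the average of $w_{T_0},\dots,w_{T-1}$. Hence

$$\mathbb E\|\bar w-\bar m\|\le\eta+\frac{\sqrt\Lambda\,\eta B}{\sqrt L}\le\eta+\sqrt\Lambda\,\eta\Big(\frac{\sqrt L}K+1\Big).$$

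Since $F$ is $1$-Lipschitz and $\sqrt\Lambda/K=O(\kappa/R)$, the theorem follows. ∎

### 6.1 Proof of Lemma 10

**The generator.** Put $\lambda=1/(6H)$ and $k=\lceil\log_2H\rceil$.

The Margulis–Gabber–Galil graph on $\mathbb Z_q^2$ is $8$-regular, and for every $q$ its nontrivial eigenvalues have absolute value at most $5\sqrt2<8$ [11, Theorem 8.2]. Walks in this graph give an even number $c=O(\log(1/\lambda))$ and, for every even $\sigma$, a map

$$\Gamma:\{0,1\}^\sigma\times\{0,1\}^c\to\{0,1\}^\sigma$$

with the following property. For uniform $(y,e)$, the point $\Gamma(y,e)$ is uniform, and all mean-zero vector-valued functions $X,X'$ satisfy

$$\big|\mathbb E\langle X(y),X'(\Gamma(y,e))\rangle\big|\le\lambda\sqrt{\mathbb E\|X\|^2\,\mathbb E\|X'\|^2}. \tag{11}$$

Arrange the $B$ steps as the leaves of a complete binary tree, and identify each node with its interval of steps. Every node $I$ has a seed $x^I=(x_0,\dots,x_k)$ made of $k+1$ layers. At a leaf, $x_0\in\{0,1\}^\nu$ is the index and the other layers are empty.

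At an internal node each layer is a triple $x_j=(y_j,e_j,a_j)$. Here $y_j$ has the length of a child's layer $j$, $e_j$ has length $c$, and $a_j$ has the length of a child's layer $j-1$. The string $a_0$ is empty, and we set $a_{k+1}=0$. The left child's seed is $(y_0,\dots,y_k)$. The right child's seed is $(y'_0,\dots,y'_k)$, where

$$y_j'=\Gamma(y_j,e_j)\oplus a_{j+1}.$$

The root seed is uniform.

The length $\sigma_j(b)$ of layer $j$ at height $b$ is even and satisfies

$$\sigma_j(b)=\sigma_j(b-1)+c+\sigma_{j-1}(b-1),\qquad\sigma_{-1}=0.$$

Induction on $j$ gives $\sigma_j(b)\le(\nu+cH)(b+1)^j$ for $b\le H$. So we can take $S=2(\nu+cH)(H+1)^k$.

**Conditioning.** All $\sigma$-fields below live on the finite space of root seeds. We write $(\mathcal G,X)$ for the $\sigma$-field generated by $\mathcal G$ and $X$.

Call a node *$j$-free for $\mathcal G$* if its layers above $j$ are $\mathcal G$-measurable, while its layers $0,\dots,j$ are jointly uniform and independent of $\mathcal G$. Let $J$ be an internal node that is $j$-free for $\mathcal G$, with left child $J'$ and right child $J''$. The construction has three properties.

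- **(F1)** Both children are $j$-free for $\mathcal G$. In particular, every index in $J$ is uniform and independent of $\mathcal G$.
- **(F2)** If $j\ge1$, then $J''$ is $(j-1)$-free for $\mathcal G'=(\mathcal G,x^{J'},e_j)$. Indeed, $y'_j,\dots,y'_k$ are $\mathcal G'$-measurable, and $y_0',\dots,y'_{j-1}$ are masked by the independent uniform strings $a_1,\dots,a_j$.
- **(F3)** Given $\mathcal G$, mean-zero functions of $x^{J'}$ and of $x^{J''}$ have correlation at most $\lambda$. Indeed, the children's layers below $j$ are independent of each other and of $(y_j,y_j')$. Average them out and apply (11), noting that $a_{j+1}$ is fixed.

**The growth of variance.** For a $\sigma$-field $\mathcal G$, define

$$V_t(\mathcal G)=\eta^{-2}\,\mathbb E\big\|w_t-\mathbb E[w_t\mid\mathcal G]\big\|^2,$$

$$\ell_t(\mathcal G)=V_{t-1}(\mathcal G)-V_{t-1}(\mathcal G,i_t),\qquad p_t(\mathcal G)=2\sqrt{\ell_t(\mathcal G)}+1 .$$

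Enlarging $\mathcal G$ can only decrease $V_t(\mathcal G)$. By Pythagoras,

$$\eta^2\ell_t(\mathcal G)=\mathbb E\big\|\mathbb E[w_{t-1}\mid\mathcal G,i_t]-\mathbb E[w_{t-1}\mid\mathcal G]\big\|^2.$$

**Claim 1.** *(a) For every $\mathcal G$, $V_t(\mathcal G)\le V_{t-1}(\mathcal G)+p_t(\mathcal G)$. (b) If $\mathcal G\subseteq\mathcal G'$ and $i_t$ is independent of $\mathcal G'$, then $p_t(\mathcal G)\le p_t(\mathcal G')$.*

*Proof.* Let $m=\mathbb E[w_{t-1}\mid\mathcal G]\in\mathcal W$. The vector $\mathcal O_{i_t}(m)$ is $(\mathcal G,i_t)$-measurable and has norm at most $1$. So

$$\mathbb E\langle\mathcal O_{i_t}(m),w_{t-1}-m\rangle\ge-\eta\sqrt{\ell_t(\mathcal G)}. \tag{12}$$

Using monotonicity as in the stability analysis of [2],

$$\|w_t-m\|^2\le\|w_{t-1}-m\|^2-2\eta\langle\mathcal O_{i_t}(m),w_{t-1}-m\rangle+\eta^2 .$$

Since $\eta^2V_t(\mathcal G)\le\mathbb E\|w_t-m\|^2$, part (a) follows.

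For (b), $\eta^2\ell_t(\mathcal G)$ is the squared norm of the projection of $w_{t-1}$ onto the space of $(\mathcal G,i_t)$-measurable vectors that have mean zero given $\mathcal G$. By independence, these vectors also have mean zero given $\mathcal G'$. So this space is contained in the corresponding space for $\mathcal G'$. ∎

For a node $I=(r,t]$, define

$$P_I(\mathcal G)=\sum_{s\in I}p_s(\mathcal G),\qquad D_I(\mathcal G)=V_r(\mathcal G)+P_I(\mathcal G)-V_t(\mathcal G),$$

$$M_I(\mathcal G)=V_t(\mathcal G)-V_t(\mathcal G,x^I).$$

Here $P_I$ bounds the growth of the variance, $D_I$ is the slack in that bound, and $M_I$ is the part of the final variance explained by the node's seed. All three are nonnegative. The quantities $P$ and $D$ are additive over the children of a node.

**Claim 2.** *Let $0\le j\le k$ and $C_j=64H^2\,2^{H/2^j}$. If $I$ is $j$-free for $\mathcal G$, then*

$$P_I(\mathcal G)\le\lambda\big(M_I(\mathcal G)+D_I(\mathcal G)\big)+C_j|I|.$$

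*Proof.* We use induction on $j$. The point $w_0$ is fixed and $\|w_{t-1}-w_0\|\le\eta(B-1)$. So $p_t\le2B\le C_0$, which settles $j=0$.

Let $j\ge1$. We omit the argument when it is $\mathcal G$. Take an internal node $J=(r,t]$ in the subtree of $I$, with children $J'=(r,s]$ and $J''=(s,t]$. By (F1), $J$ is $j$-free for $\mathcal G$.

*Step 1: growth given the left seed.* Let $\mathcal G'$ be as in (F2), and let $P'=P_{J''}(\mathcal G')$. The induction hypothesis reads

$$P'\le\lambda\big(V_s(\mathcal G')-V_t(\mathcal G',x^{J''})+P'\big)+C_{j-1}|J|/2 .$$

We have $\mathcal G\subseteq\mathcal G'$ and $(\mathcal G',x^{J''})\subseteq(\mathcal G,x^J)$. Therefore

$$V_s(\mathcal G')-V_t(\mathcal G',x^{J''})\le V_s-V_t+M_J\le D_{J''}+M_J .$$

As $\lambda\le\frac12$, it follows that

$$P'\le2\lambda(M_J+D_{J''})+C_{j-1}|J|. \tag{13}$$

Every index in $J''$ is independent of $\mathcal G'$. So both parts of Claim 1 together give $V_t(\mathcal G,x^{J'})\le V_s(\mathcal G,x^{J'})+P'$. Since also $V_t\ge V_s-D_{J''}$,

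$$V_t-V_t(\mathcal G,x^{J'})\ge M_{J'}-D_{J''}-P'. \tag{14}$$

*Step 2: combining the children.* Let $X,X',X''$ be the conditional expectations of $(w_t-\mathbb E[w_t\mid\mathcal G])/\eta$ given $(\mathcal G,x^J)$, $(\mathcal G,x^{J'})$ and $(\mathcal G,x^{J''})$, respectively. With $L^2$ norms and inner products, (F3) gives

$$\|X'\|^2+\|X''\|^2=\langle X,X'+X''\rangle\le\|X\|\sqrt{(1+\lambda)(\|X'\|^2+\|X''\|^2)} .$$

Thus $\|X'\|^2+\|X''\|^2\le(1+\lambda)\|X\|^2$. Here $\|X\|^2=M_J$ and $\|X''\|^2=M_{J''}$, while $\|X'\|^2$ is the left side of (14). Together with (13), this yields

$$M_{J'}+M_{J''}\le(1+3\lambda)M_J+2D_J+C_{j-1}|J| .$$

Sum this inequality over each level of the subtree and iterate. There are at most $H$ levels, and $(1+3\lambda)^H\le2$. So

$$\sum_{t\in I}M_{\{t\}}\le2M_I+4HD_I+2HC_{j-1}|I| .$$

*Step 3: the leaves.* We have $p_t(\mathcal G,i_t)=1\le p_t$. So Claim 1(a) gives

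$$M_{\{t\}}\ge(V_{t-1}+p_t-D_{\{t\}})-(V_{t-1}(\mathcal G,i_t)+1)\ge\ell_t-D_{\{t\}} .$$

Consequently

$$\sum_{t\in I}\ell_t\le5H(M_I+D_I)+2HC_{j-1}|I|.$$

Now use $p_t\le\ell_t/\theta+\theta+1$ with $\theta=30H^2+\sqrt{2HC_{j-1}}$. Since $5H/\theta\le\lambda$,

$$P_I\le\lambda(M_I+D_I)+\big(2\sqrt{2HC_{j-1}}+31H^2\big)|I| .$$

The last coefficient is at most $(23+31)H^2\,2^{H/2^j}\le C_j$. ∎

**Conclusion.** From now on $\mathcal G$ is trivial, and the root $I$ is $k$-free for it. Since $V_0=0$, we have $M_I+D_I\le P_I$. Also $C_k\le128H^2$ and $\lambda\le\frac16$. Claim 2 therefore gives

$$\sum_{t=1}^Bp_t\le\Lambda B. \tag{15}$$

Each index is uniform. So (12) and the subgradient inequality at $m_{t-1}$ give

$$\mathbb Ef_{i_t}(w_{t-1})\ge F(m_{t-1})-\eta\sqrt{\ell_t}.$$

For a fixed $v\in\mathcal W$, the usual one-step bound is

$$\|w_t-v\|^2\le\|w_{t-1}-v\|^2-2\eta\big(f_{i_t}(w_{t-1})-f_{i_t}(v)\big)+\eta^2.$$

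Taking expectations,

$$\mathbb E\|w_t-v\|^2\le\mathbb E\|w_{t-1}-v\|^2-2\eta\big(F(m_{t-1})-F(v)\big)+\eta^2p_t. \tag{16}$$

Summing (16) and using (15) proves (3).

For (2), apply (8) with $v=m_{t-1}$ and add $\mathbb E\|w_{t-1}-m_{t-1}\|^2$ to both sides:

$$\mathbb E\|w_{t-1}-u_t\|^2\le\mathbb E\|w_{t-1}-u_{t-1}\|^2-2\eta\big(F(u_t)-F(m_{t-1})\big).$$

Combine this with (16) for $v=u_t$. The function values cancel, leaving

$$\mathbb E\|w_t-u_t\|^2\le\mathbb E\|w_{t-1}-u_{t-1}\|^2+\eta^2p_t .$$

By (15), this proves the second inequality in (2). The first holds because $u_t$ is deterministic. ∎

## A. A one-dimensional lower bound

The following is standard; a version for the averaged iterate appears in [13]. We need it for every suffix.

**Claim 3.** *For all $\eta,T,L$ there is a one-dimensional instance with identical losses such that, for every first order oracle,*

$$\mathrm{err}(\bar w)\ge\tfrac14\min\big\{1,\max\{\eta,1/(\eta T)\}\big\}.$$

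*Proof.* First let $f(w)=\alpha w$ with $\alpha=\min\{1,1/(2\eta T)\}$. All iterates are at least $-\frac12$. So the error is at least $\alpha/2\ge\frac14\min\{1,1/(\eta T)\}$.

Next let $\rho=\min\{\eta,1\}$ and $f(w)=|w-\gamma|$ with $0<\gamma<\rho$. The iterates alternate between $\rho$ and a nonpositive point, and they do not depend on $\gamma$. One of the two choices $\gamma=\rho/4$ and $\gamma=3\rho/4$ is at distance at least $\rho/4$ from $\bar w$.

The harder of these two instances gives the claim. ∎
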